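# Certifying Safety under Matched State-Dependent Uncertainties Is PSPACE-Complete for Every Controllable Single-Input Linear Plant of Order Five or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the computational cost of removing conservatism from constrained adaptive control. The plant is linear, rational and fixed. Its matched uncertainty is bounded, Lipschitz in the state and rate-limited in time, and the input bound exceeds the uncertainty bound. Given a polytope of admissible states, an initial state, a Lipschitz constant and a tolerance, the task is to decide, up to that tolerance, whether some causal controller can enforce the constraints forever. The Lipschitz constant, the scale of the polytope and the inverse tolerance are counted in unary.

If the uncertainty is independent of the state, or its rate is unrestricted, the task takes polynomial time for every stabilizable plant. With state dependence and a finite positive rate bound, it is PSPACE-complete for every controllable single-input plant of order at least five. For these plants, finite-precision controllers of polynomial size cannot serve all safe instances unless the polynomial hierarchy collapses. From order four, the task is coNP-hard even with any fixed extra input authority below a quarter of the uncertainty bound.

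## I. Introduction

A reference governor (RG) accepts a command only when it can certify that the constraints will never be violated [2]. Under uncertainty, the certificate is usually conservative. Zhao, Kolmanovsky and Hovakimyan [1] reduce this conservatism by combining an RG with an $\mathcal L_1$ adaptive controller [3]. Their uncertainty is matched, bounded by some $b$, and Lipschitz in both state and time. As estimation becomes faster and the filter bandwidth grows, their tightening of the state constraints tends to zero. Their tightening of the input constraints tends to $b$.

This input reserve is often unnecessary. By the Lipschitz property, a value of the uncertainty that has been observed once is nearly the same on the next visit. An ideal governor would use this information and accept every situation that some causal controller can handle. This paper asks whether that ideal can be approached at polynomial cost, at least for a plant with few states.

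### A. Related Work

**Use of state dependence:** Robust predictive controllers use state-dependent bounds to shrink their tubes [4], [5]. Learning-based schemes refine such bounds from data [6], [7]. These works give sufficient conditions for safety or guarantees on exploration. They do not determine the cost of approaching the best causal controller.

**Gridding:** For bounded disturbances, maximal safe sets can be approximated on a grid [8]. The usual obstacle is the state dimension, which is fixed here.

**Hardness results:** Many control problems are hard when the dimension grows [9]. Recent examples are zonotope containment [10] and verification of control invariance [11]. In fixed dimension, motion planning is hard among nonconvex obstacle arrangements [12]. The closest idea to ours is the PSPACE-completeness of travel on a partly unknown graph [13], where the traveller's knowledge is part of the state. Here there is no graph and no obstacle. The plant is linear and cannot be chosen by the reduction, and the constraint set is convex and time-invariant.

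### B. Contributions

Firstly, we reduce the safety problem, up to any tolerance, to a finite game. This gives governors whose conservatism vanishes in both the states and the inputs. Secondly, we show that state dependence alone makes the problem intractable, for every controllable single-input plant of order at least five. Thirdly, we extend the obstruction from certificates to the size of the controller itself.

The lower bounds have three notable features:

- They hold for each individual plant, for example a chain of five integrators.
- They use only polynomial precision, so the difficulty is not numerical.
- From order four, they show that a fixed part of the reserve in [1] is unavoidable for polynomial-time certification, unless P = NP.

Section II states the problem. Section III gives an overview and preliminaries. Sections IV and V prove the upper and lower bounds.

*Notations:* $\|\cdot\|$ is the $\infty$-norm and $\Omega(\rho)=\{z:\|z\|\le\rho\}$. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry. Constants in $O(\cdot)$ depend only on the fixed data of Section II. The symbol $O^*(\cdot)$ also allows a factor polynomial in $N$.

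## II. Problem Statement

Consider

$$\dot x=Ax+B\big(u+f(t,x)\big),\qquad x(0)=x_0, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, subject to

$$x(t)\in\mathcal X=\{x:Gx\le g\},\qquad \|u(t)\|\le\bar u,\qquad \forall t\ge0. \tag{2}$$

**Assumption 1.** The matrices $A,B$ and the bounds $\bar u>b>0$ are rational. The pair $(A,B)$ is stabilizable, and $B$ has full column rank.

**Assumption 2.** The uncertainty belongs to the class $\mathcal F(L,l)$ of functions $f:\mathbb R_+\times\mathbb R^n\to\Omega(b)$ that are measurable in $t$ and satisfy

$$\|f(t,x)-f(\tau,z)\|\le L\|x-z\|+l|t-\tau|.$$

Here $L\ge0$ is rational, $l\ge0$ is rational or infinite, and $\infty\cdot0=0$.

The setting of [1] has $L>0$ and $0<l<\infty$. The case $l=\infty$ is that of bounded disturbances.

A *controller* chooses any sampling period $T>0$. It holds the input constant on $[kT,(k+1)T)$, at a value determined by the state history up to $kT$. Write $\eta(t)=f(t,x(t))$, and let a bar with index $k$ denote the mean over the $k$th interval. Since $B$ has full column rank, the controller knows $\bar\eta_{k-1}$ at time $kT$.

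The data $A,B,\bar u,b,l$ and a slack $\kappa\ge0$ are **fixed**. An *instance* consists of rational $G,g,x_0,L$ with $g>0$, and an integer $N$ written in unary, such that

$$\mathcal X\subset\Omega(N),\qquad \|G\|\le N,\qquad L\le N.$$

**Definition 1.** An instance is *safe* if some controller enforces (2) for all $f\in\mathcal F(L,l)$. It is *$\kappa$-nearly safe* if some controller enforces, for all such $f$,

$$Gx(t)\le g+1/N,\qquad \|u(t)\|\le\bar u+\kappa b+1/N,\qquad\forall t\ge0. \tag{3}$$

**Problem $\mathcal P(\kappa)$.** *Answer yes if the instance is safe, and no if it is not $\kappa$-nearly safe. Otherwise either answer is allowed.*

*Remark 1.* A yes certifies (3), and no safe instance is refused. Since $N$ can be increased at will, solving $\mathcal P(0)$ amounts to having an admissibility test with arbitrarily small conservatism.

## III. Overview and Preliminaries

### A. Overview

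Table I summarizes the results. All rows use Assumptions 1 and 2.

**Table I.** Complexity for a fixed plant.

| Plant | Uncertainty | Problem | Complexity |
|---|---|---|---|
| Any | $L=0$ or $l=\infty$ | $\mathcal P(0)$ | P |
| Any | Any | $\mathcal P(1)$ | P |
| Any | $l>0$ | $\mathcal P(0)$ | In PSPACE |
| Controllable, $m=1$, $n\ge5$ | $l<\infty$ | $\mathcal P(0)$ | PSPACE-hard |
| Controllable, $m=1$, $n\ge4$ | $l<\infty$ | $\mathcal P(\kappa)$, $\kappa<1/4$ | coNP-hard |

The lower bounds use the unknown function as a memory. Over short times, a controllable single-input plant behaves like a chain of integrators. Its fastest state serves as an address, and the values of $f$ at different addresses are the variables of a formula. The Lipschitz bound makes repeated readings of a variable agree. One or two further states act as registers. Two more states follow a parabola, which lets a convex polytope impose different conditions at different times.

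### B. Uncertainty Compensation

Fix $K$ such that $A_m=A+BK$ is Hurwitz. The following law is a simple sampled form of the compensation in [1]. To follow a reference $\xi$ with nominal input $v$, apply

$$u_k=\bar v_k-\bar\eta_{k-1}+K\big(x(kT)-\xi(kT)\big),\qquad \bar\eta_{-1}=0. \tag{4}$$

**Lemma 1.** *Start (4) at a sampling instant $t_0$. Suppose that $\|v\|=O(1)$, that $\|x(t_0)-\xi(t_0)\|\le\delta_0\le1$, and that $\|\dot\xi-A\xi-Bv\|\le\delta_0$. For all sufficiently small $T$, and for as long as these hypotheses hold,*

$$\|x-\xi\|=O(T+\delta_0),\qquad u_k=\bar v_k-\bar\eta_{k-1}+O(T+\delta_0).$$

*Proof.* See Appendix A. ∎

### C. Hard Formulas

Consider a 3-CNF formula with $M$ clauses and ordered variables $w_1,\dots,w_p\in\{\pm1\}$. A literal $(i,\sigma)$ is true when $\sigma w_i=1$. Each variable is marked *chosen* or *random*. A player sets each chosen variable knowing the earlier variables, and each random variable is a fair coin.

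Call the formula *high* if the player can satisfy all clauses whatever the coins show. We use two known results.

**Fact 1** ([14], [15]). *It is PSPACE-hard to distinguish high formulas from those in which every strategy satisfies all clauses with probability at most $1/2$.*

This is Shamir's public-coin protocol, which has perfect completeness. The verifier's final test is encoded by clauses with additional chosen variables.

**Fact 2** ([16]). *For each $\delta>0$ and formulas without random variables, it is NP-hard to distinguish high formulas from those in which no assignment satisfies more than a fraction $7/8+\delta$ of the clauses.*

In either setting, call the second kind of formula *low*. Define the convex function

$$\Psi(w)=\frac1M\sum_{\text{clauses }c}\ \max_{(i,\sigma)\in c}\sigma w_i,\qquad w\in[-1,1]^p.$$

Let $\phi_p=\Psi$ on $\{\pm1\}^p$. Obtain $\phi_{i-1}$ from $\phi_i$ by maximizing over $w_i$ if it is chosen, and by averaging if it is random. A low formula has $\phi_0\le1-1/M$ in Fact 1, and $\phi_0\le3/4+2\delta$ in Fact 2.

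## IV. Governors with Vanishing Conservatism

If $x_0\notin\mathcal X$, the answer is no. Otherwise let $1/\delta$ be an integer, and put $T=\delta^3$, $H=T^{-2}$ and $\xi_0=x_0$. A *grid vector* has entries in $T^2\mathbb Z$. Round $k=0,\dots,H-1$ of the *sampled game* has two moves.

1. The adversary picks a grid vector $w_k\in\Omega(b)$ such that

$$\|w_k-w_j\|\le L\|\xi_k-\xi_j\|+l(k-j)T+\delta,\qquad\forall j<k. \tag{5}$$

2. The controller picks grid vectors $v_k$ and $\xi_{k+1}\in\Omega(N+1)$ such that

$$\|v_k-w_k\|\le\bar u+2\delta,\qquad
\Big\|\frac{\xi_{k+1}-\xi_k}{T}-A\xi_k-Bv_k\Big\|\le\delta^2,\qquad
G\xi_{k+1}\le g+\delta. \tag{6}$$

A player without a legal move loses. The controller wins if all rounds are completed.

**Lemma 2.** *One can choose $1/\delta$ polynomial in $N$ so that the following hold.*

(a) *If the instance is safe, the controller wins the game.*

(b) *If the controller wins, and $l>0$ or $L=0$, the instance is $0$-nearly safe.*

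*Proof.* See Appendix B, which also builds a controller from a winning strategy. ∎

**Theorem 1.** *Under Assumptions 1 and 2:*

(i) *$\mathcal P(0)$ is solvable in polynomial time if $l=\infty$, and for every $l$ on instances with $L=0$.*

(ii) *$\mathcal P(0)$ is solvable in polynomial space if $l>0$.*

(iii) *$\mathcal P(1)$ is solvable in polynomial time.*

*Proof.* By Lemma 2, parts (i) and (ii) only require solving the game. It has polynomially many rounds and moves of polynomial length, which gives (ii) by [17].

If $l=\infty$, condition (5) is void and a position is just $(k,\xi_k)$. If $L=0$, condition (5) confines each entry of $w_k$ to an interval. Its endpoints take polynomially many values and are updated from the previous endpoints and $w_{k-1}$. In both cases there are polynomially many positions, since $n$ and $m$ are fixed. Backward induction gives (i).

For (iii), solve the game with $l=\infty$ and with $\bar u+b$ in place of $\bar u$. If the instance is safe, the controller wins by following a rounded safe trajectory for $f\equiv0$. A win implies (3) with $\kappa=1$ by Lemma 2(b). ∎

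*Remark 2.* Part (iii) reflects the design of [1]: reserve $b$, cancel the uncertainty, and plan for the nominal plant. Part (i) is in the spirit of classical gridding [8]. The degree of the polynomials depends on $n$ and $m$.

## V. Hardness for a Fixed Plant

Throughout this section, $m=1$, $(A,B)$ is controllable and $l<\infty$. Put $c_0=\min\{1,(\bar u-b)/2\}$.

### A. Schedules

**Definition 2.** A *schedule of order $\nu\in\{2,3\}$* concerns the system $y^{(\nu)}=\omega$ on an interval $[0,s_f]$, started from rest. We call $q=y^{(\nu-1)}$ the *address*. The schedule consists of:

- finitely many affine conditions $\ell(y,\dots,y^{(\nu-1)})\le0$, each imposed on a closed subinterval, possibly a point;
- a budget $\int_0^{s_f}y\,ds\le\beta$.

A trajectory meets the schedule *within $\gamma$* if all these inequalities hold after adding $\gamma$ to their right-hand sides.

Below, "polynomial" refers to the size of the formula. It bounds the number of conditions, the magnitudes and lengths of their rational data, $s_f$ and $1/\gamma$.

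**Lemma 3.** *Let $n\ge\nu+2$. Given a polynomial schedule and tolerance $\gamma\in(0,1)$, one can compute in polynomial time an instance with $N\ge1/\gamma$, a time unit $\epsilon\le1/s_f$, and affine functions $y,\dots,y^{(\nu-1)}$ of $x$ that vanish at $x_0$. In the time $s=t/\epsilon$, they are successive derivatives and obey*

$$y^{(\nu)}=\omega=u+\eta+h(x),$$

*where $h$ is linear and $|h|\le\gamma$ on $\{Gx\le g+1\}$. Moreover:*

(a) *Every trajectory with $Gx\le g+1/N$ and $|u|\le\bar u+b+1$ for $s\le s_f$ meets the schedule within $\gamma$.*

(b) *Suppose an input with $|\omega|\le\bar u+b$ meets the schedule exactly. It can be continued with $|\omega|\le c_0$ so that $Gx\le g-\gamma/4$ for all $t\ge0$.*

(c) *Every $4b$-Lipschitz function $F:\mathbb R\to[-b,b]$ gives a member $F(q)$ of $\mathcal F(L,0)$. Conversely, for every $f\in\mathcal F(L,l)$, all $x,\hat x\in\mathcal X$ and all $t,\hat t\le\epsilon s_f$,*

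$$|f(t,x)-f(\hat t,\hat x)|\le O\big(|q(x)-q(\hat x)|\big)+\gamma. \tag{7}$$

*Proof.* See Appendix C. ∎

### B. The Schedule of a Formula

We treat two cases together.

- For PSPACE-hardness, take $\nu=3$, $\kappa=0$ and a formula from Fact 1.
- For coNP-hardness, take $\nu=2$, a rational $\kappa<1/4$, and a formula from Fact 2 with $\delta=(1/4-\kappa)/4$.

In both cases there are explicit rational $\beta_0$ and $\Delta>0$, with $1/\Delta=O(M)$, such that

$$\phi_0\le\beta_0-\Delta\ \text{ for low formulas},\qquad 1-\kappa\ge\beta_0+\Delta. \tag{8}$$

Let $P$ be a sufficiently large constant integer multiple of $M(p+M)$, and set

$$\gamma=P^{-4},\qquad D=P^6,\qquad Y=P^3D^{\nu-2}.$$

Define the *bet* $\theta$ and the *payment* $\pi$ by

$$\theta=y/Y,\qquad
\pi=\begin{cases}y/Y,&\nu=2,\\ (y+Dy'/2)/Y,&\nu=3.\end{cases}$$

Variable $i$ is assigned the *site* $q=i$.

The schedule has one epoch for each variable, in order, followed by one for each clause. An epoch has four phases.

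| Phase | Purpose | Length |
|---|---|---|
| 1 | Place the bet | $P^5$ |
| 2 | Read a site and set the payment | $P+P^5$ |
| 3 | Answer queries | Three slots of length $P$ |
| 4 | Hold the payment | $D$ |

Site $i$ is *unlocked* at the start of Phase 2 of its epoch. The conditions are as follows.

**(S1)** At all times, $|y|\le10Y$ and $-1\le q\le j+1/4$, where $j$ is the number of sites unlocked so far. At an unlocking instant the older bound applies.

**(S2)** If $\nu=3$, then $|y'|\le10Y/D$ in Phases 2–4.

**(S3)** In Phase 4, $q=0$.

**(S4)** A *query* $(i,\sigma,\rho)$, where $\rho$ is affine in $\theta$ and $\pi$, occupies one slot. If $s_*$ is the midpoint of the slot, it requires

$$q=i\ \text{ at }s_*,\qquad \sigma(i-q)\ge(\bar u-b\rho)/P\ \text{ at }s_*+1/P. \tag{9}$$

The queries depend on the epoch:

- A clause has the query $(i,\sigma,M\pi)$ for each of its literals.
- A random variable $i$ has the two queries $(i,\sigma,\pi+1-\sigma\theta)$, $\sigma=\pm1$.
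- A chosen variable has no query, but requires $\pi\ge0$ at the start of Phase 4.

**(S5)** The budget is $\beta=YD\beta_0$.

*Remark 3.* Suppose $f=bw_i$ near site $i$. The largest speed there in direction $-\sigma$ is $\bar u-b\sigma w_i$, so a query tests whether $\rho\ge\sigma w_i$. A clause thus costs its term in $\Psi$. A random variable costs $|\theta+w_i|-1$, which equals $\theta w_i$ when $w_i=\pm1$ and $|\theta|\le1$. Such a bet turns a worst case into an average, as in binomial option pricing [18].

**Lemma 4.** *Suppose (S1)–(S3) hold within $\gamma$. Then $\pi$ varies by $O(1/P)$ in Phase 3. If $\nu=3$, then $\theta$ varies by $O(1/P)$ over Phases 2 and 3. If $\pi_e$ is the payment at the start of Phase 4 of epoch $e$, then*

$$\frac1{YD}\int_0^{s_f}y\,ds=\sum_e\pi_e+O\Big(\frac{p+M}{P}\Big). \tag{10}$$

*Proof.* Since $|q|\le P$, the variable $y^{(\nu-2)}$ changes by at most $3P^2$ in Phase 3. Its coefficient in $\pi$ is at most $P^{-3}$. If $\nu=3$, then (S2) limits the change of $y$ over Phases 2 and 3 to $O(P^5Y/D)=O(Y/P)$. This proves the first two claims.

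If $q=0$ in Phase 4, the mean of $y$ there is $Y\pi_e$. Allowing $|q|\le\gamma$ changes this mean by at most $\gamma D^{\nu-1}=Y/P$. Phases 1–3 have total length $O(D/P)$ and satisfy $|y|=O(Y)$. Summing over the epochs gives (10). ∎

### C. Main Result

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $m=1$, $(A,B)$ controllable and $l<\infty$.*

(i) *If $n\ge5$, then $\mathcal P(0)$ is PSPACE-hard. It is PSPACE-complete if also $l>0$.*

(ii) *If $n\ge4$, then $\mathcal P(\kappa)$ is coNP-hard for every fixed $\kappa\in[0,1/4)$.*

*Proof.* It suffices to consider rational $\kappa$. Apply Lemma 3 to the schedule (S1)–(S5). We show that a low formula gives a safe instance, and that a high formula gives one that is not $\kappa$-nearly safe. Facts 1 and 2 and Theorem 1(ii) then give both statements, since PSPACE is closed under complement.

**Step 1: a betting strategy for a low formula.** Suppose readings $\hat w_1,\dots,\hat w_p\in[-1,1]$ arrive in order. Let $\Phi_i$ be the multilinear extension of $\phi_i$, evaluated at the first $i$ readings.

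For a chosen variable, bet and pay zero. Here $\Phi_i\le\Phi_{i-1}$, because the inequality holds at all Boolean points.

For a random variable, $\Phi_i=\Phi_{i-1}-\theta_i\hat w_i$, where $\theta_i\in[-1,1]$ depends only on earlier readings. Bet $\theta_i$ and pay

$$|\theta_i+\hat w_i|-1\le\theta_i\hat w_i=\Phi_{i-1}-\Phi_i.$$

The inequality follows from $(1\pm\theta_i)(1\pm\hat w_i)\ge0$, with equal signs in the two factors.

For a clause, bet zero and pay its term in $\Psi(\hat w)$. By Jensen's inequality, $\Psi(\hat w)\le\Phi_p$. All these *ideal payments* lie in $[-1,1]$, and their sum is at most $\phi_0$.

**Step 2: a plan that meets the schedule.** Let $C_1$ and then $C_2$ be large constants. They are fixed before the constant in $P$. The plan has $q=0$ at the end of every phase.

In Phase 1, do nothing if $\nu=2$. If $\nu=3$, use quintic Hermite interpolation to bring $(y,y',q)$ to $(Y\theta_e,0,0)$, where $\theta_e$ is the bet from Step 1. This uses $q=O(1/P)$ and $\omega=O(P^{-6})$. It keeps $y$ within $O(Y/P)$ of the range between its two end values.

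In Phase 2 of the epoch of variable $i$, move the address to site $i$ at speed $c_0$, wait one unit, and return. This takes less than $P$ units. While waiting, record $\hat w_i=\bar\eta_k/b$ for one sampling interval.

In every epoch, use the last $P^5$ units of Phase 2 to set $\pi$ to the ideal payment plus $C_2/P$, up to $O(1/P)$. A triangular pulse in $q$ of height $O(P^{-2})$ suffices.

For a query $(i,\sigma,\rho)$, move to site $i$ at speed $c_0$ and wait until $s_*$. On $[s_*,s_*+1/P]$, apply

$$\omega=b\hat w_i-\sigma(\bar u-C_1/P). \tag{11}$$

Then return to $q=0$ at speed $c_0$. In Phase 4, keep $q=0$.

This plan satisfies (S1)–(S3). Indeed, outside Phase 1 the bounds on the bets and payments give $|y|\le5Y$ and, for $\nu=3$, $|y'|\le6Y/D$. The input (11) satisfies (9) whenever

$$\rho\ge\sigma\hat w_i+C_1/(bP).$$

By Lemma 4, the registers stay within $O(1/P)$ of their targets during the queries. Hence (S4) holds for large $C_2$. By (8) and (10), the budget holds as well. All of this is true for any values of the readings.

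**Step 3: a controller that follows the plan.** Continue the plan using Lemma 3(b), and let $\xi$ be the resulting plant trajectory. Follow it with (4), using $v=\omega-h(\xi)$. Choose $T$ so that all slot boundaries and test instants in (9) are sampling instants. The plan uses only past readings, so (4) is causal.

By Lemma 1, the state stays in $\mathcal X$ for every $f$ when $T$ is small. Outside the intervals (11),

$$|u|\le c_0+b+\gamma+O(T)\le\bar u.$$

On such an interval, and on the sampling interval just before it, the address is within $O(1/P)$ of site $i$. The same was true when $\hat w_i$ was recorded. Thus (7) gives

$$|\bar\eta_{k-1}-b\hat w_i|=O(1/P),$$

with a constant independent of $C_1$. For large $C_1$, it follows from (11) and Lemma 1 that $|u|\le\bar u$. The instance is safe.

**Step 4: an uncertainty for a high formula.** Suppose a controller enforces (3) for every $f$. Let $\psi$ equal $1$ on $[-1/4,1/4]$, vanish outside $(-1/2,1/2)$, and be linear in between. For $w\in\{-1,0,1\}^p$, put

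$$F_w(q)=b\sum_i w_i\,\psi(q-i).$$

By Lemma 3(c), this is an admissible uncertainty. By Lemma 3(a), the run against each $F_w$ meets the schedule within $\gamma$. In particular, (S1) keeps the run outside the support of $\psi(q-i)$ until site $i$ is unlocked. Up to that instant, the run does not depend on $w_i,\dots,w_p$.

We can therefore select $w_1,\dots,w_p\in\{\pm1\}$ in order, keeping later entries zero until they are selected. Set a chosen variable by the player's winning strategy. Set a random variable so that $w_i\theta\ge0$ at its unlocking instant. The final $F_w$ is a single time-invariant function, and $w$ satisfies every clause.

During the test interval of a query $(i,\sigma,\rho)$, the address stays within $1/4$ of site $i$. There,

$$-\sigma\omega\le\bar u+\kappa b-b\sigma w_i+2\gamma.$$

Since (9) holds within $\gamma$, this gives

$$\rho\ge\sigma w_i-\kappa-O(1/P).$$

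Now apply Lemma 4 to each kind of epoch.

- A clause has a true literal, so $\pi_e\ge(1-\kappa)/M-O(1/P)$.
- Random variables occur only when $\kappa=0$. The query with $\sigma=w_i$ gives $\pi_e\ge w_i\theta-O(1/P)\ge-O(1/P)$.
- A chosen variable has $\pi_e\ge-\gamma$.

By (10),

$$\frac1{YD}\int_0^{s_f}y\,ds\ge1-\kappa-O\Big(\frac{p+M}{P}\Big).$$

By (8) and the choice of $P$, this violates the budget by more than $\gamma$. This contradiction completes the proof. ∎

### D. Size of the Controller

One might give up certificates and search offline for a good controller, for instance a neural network. The same instances obstruct this approach.

**Definition 3.** A *digital controller of size $J$* has a sampling period $T\ge1/J$. It reads a vector with entries in $J^{-1}\mathbb Z$ that lies within $1/J$ of the state. A Boolean circuit computes its input and updates its memory, and the whole description has at most $J$ bits. The controller is *adequate* if it enforces (3), with $\kappa=0$, for every $f\in\mathcal F(L,l)$, all such readings, and every additional disturbance of size at most $1/J$ in the input channel.

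**Corollary 1.** *Take any plant covered by Theorem 2(i). If every safe instance has an adequate digital controller of size polynomial in the length of the instance, then $\mathrm{PSPACE}=\Sigma_2^p$.*

*Proof.* We use a guess-and-check argument in the style of [20]. Take the instance constructed above, and apply the hypothesis with $N'=4N$ in place of $N$.

Given a controller description and $w\in\{-1,0,1\}^p$, simulate the closed loop against $F_w$ for $t\le\epsilon s_f\le1$. Hold the uncertainty constant on short subintervals, at a value computed from the approximate address. Reject if $|u|>\bar u+1/N'$, or if the computed state violates $Gx\le g+2/N'$ at the end of a subinterval.

On each subinterval the plant is linear with constant input. Polynomially many subintervals keep the difference from $F_w(q)$, and all errors in $q$ and $Gx$, below $\min\{1/J,1/N'\}/2$. Hence the simulation takes polynomial time and represents an exact run with admissible errors. An adequate controller is never rejected.

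Conversely, a run that is not rejected satisfies (3) for the original $N$, with the extra disturbance included in $u$. It also does not depend on locked sites. If the formula is high, Step 4 therefore produces a rejected $w$ for every controller description.

Thus, among high and low formulas, the low ones are exactly those for which some description of polynomial size passes for all $w$. This is a $\Sigma_2^p$ condition, and Fact 1 applies. ∎

*Remark 4.* These are worst-case results. The hard instances have many facets, tight tolerances and a Lipschitz constant that grows polynomially with the formula. The theorems do not exclude efficient methods for simple constraint sets or for a fixed Lipschitz constant.

## VI. Conclusion

For a fixed linear plant, uncertainty compensation and a finite game give governors with arbitrarily small conservatism in both states and inputs. The cost is polynomial for bounded disturbances and for uncertainties that depend on time alone. With the state-dependent uncertainties of [1], the same task is PSPACE-complete for every controllable single-input plant of order at least five. From order four, an extra input authority of $b$ restores polynomial time, while any fixed amount below $b/4$ does not unless P = NP.

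We have not determined the complexity for orders up to three, the exact complexity at order four, or membership in PSPACE when $l=0$.

## Appendix: Proofs

### A. Proof of Lemma 1

Put $e=x-\xi$ and $d=\dot\xi-A\xi-Bv$. Let $\zeta$ be the integral from $t_0$ of $\bar v_k-v+\eta-\bar\eta_{k-1}$. Its increments over full sampling intervals telescope, so $\zeta=O(T)$. The function $\tilde e=e-B\zeta$ satisfies

$$\dot{\tilde e}=A_m\tilde e+A_mB\zeta+BK\big(e(kT)-e(t)\big)-d.$$

Let $E$ be the supremum of $\|e\|$ up to the current time. Then $\|e(t)-e(kT)\|=O(T(E+1))$. Since $A_m$ is Hurwitz,

$$E=O(T+\delta_0)+O(TE).$$

For small $T$, this gives the state bound. The input bound follows from (4). ∎

### B. Proof of Lemma 2

Choose $1/\delta$ so large that each $O^*(\delta^{j+1})$ term below is at most $\delta^j$, and each $O^*(\delta)$ term is at most $1/N$.

**(a)** We run a safe controller against an uncertainty built from the adversary's moves. Let $\xi_k$ be the rounded state at time $kT$, and let $v_k$ be the rounded mean of $u+\eta$ on interval $k$. The state moves at speed $O(N)$, so the last two inequalities in (6) hold. It remains to arrange that

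$$\|\eta-w_k\|\le\delta+O^*(T)\quad\text{on interval }k. \tag{12}$$

If $l=\infty$, take $f=w_k$ on that interval. Otherwise use the pseudometric

$$d\big((t,x),(\tau,z)\big)=L\|x-z\|+l|t-\tau|.$$

Let $Z_k=[kT,(k+1)T]\times(\xi_k+\Omega(cNT))$, with the constant $c$ large enough that $Z_k$ contains the run on interval $k$.

We work with one entry of $f$ at a time. Set $f_0\equiv w_0$. For $k\ge1$, form the McShane envelopes [19]

$$f^+(a)=\min_{a'}\{f_{k-1}(a')+d(a,a')\},\qquad
f^-(a)=\max_{a'}\{f_{k-1}(a')-d(a,a')\},$$

where $a'$ ranges over $Z_0\cup\dots\cup Z_{k-1}$. Let $f_k$ be the median of $f^-$, $w_k$ and $f^+$. It is $1$-Lipschitz for $d$, takes values in $[-b,b]$, and agrees with $f_{k-1}$ on the earlier cells. Thus $f_k$ is admissible, and it leaves the run up to $kT$ unchanged.

We claim that for each $a\in Z_k$ there are $j\le k$ and $a'\in Z_j$ such that

$$f_k(a)\ge w_j+d(a,a').$$

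If $f_k(a)\ge w_k$, take $j=k$ and $a'=a$. Otherwise $f_k(a)=f^+(a)$. Apply the claim inductively at a minimizing point, and use the triangle inequality.

By (5), we have $w_j\ge w_k-d(a,a')-\delta-O^*(T)$. Hence $f_k(a)\ge w_k-\delta-O^*(T)$. The upper bound is symmetric, which proves (12) and the first inequality in (6).

**(b)** Apply $u=0$ on $[0,T)$. At time $(k+1)T$, give the winning strategy the move $w_k$ obtained by rounding $\bar\eta_k$ toward zero. It returns $v_k$ and $\xi_{k+1}$.

Put $\lambda_k=1-k/H$. Use (4) to follow the piecewise linear reference that equals $\lambda_k\xi_k$ at time $(k+1)T$, with nominal input $\lambda_kv_k$ on the next interval. After the last round, use the zero reference. By (6) and $1/(HT)=T$, Lemma 1 applies with $\delta_0=O^*(\delta^2)$.

We check by induction that the adversary's moves are legal. On interval $k$, the state is within $O^*(\delta^2)$ of $\lambda_k\xi_k$, and this depends only on earlier rounds. Therefore

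$$\|w_k-w_j\|\le L\|\xi_k-\xi_j\|+l(k-j)T+L(N+1)(k-j)T^2+O^*(\delta^2).$$

If $l(k-j)T\ge2b$, then (5) is automatic. Otherwise the third term is zero when $L=0$, and is $O^*(T)$ when $l>0$. So (5) holds.

Since $g>0$, the reference satisfies the state constraint within $\delta$. By Lemma 1, the input is

$$\lambda_k(v_k-w_k)-(1-\lambda_k)w_k+O^*(\delta^2).$$

Its norm is at most $\bar u+3\delta$, because $b<\bar u$. After the last round, it has norm at most $b+O^*(\delta^2)$. This proves (3) with $\kappa=0$. ∎

### C. Proof of Lemma 3

The parameters below are chosen in the order $a_2,B_1,a_0,\mu,V,a_1,R,\epsilon$. Each parameter, or its inverse, is bounded by a polynomial in the preceding ones and the size of the schedule.

**Coordinates.** There is a rational change of variables $\zeta=\Theta x$ that gives

$$\dot\zeta_i=\zeta_{i+1}\quad(i<n),\qquad \dot\zeta_n=\alpha^\top\zeta+u+\eta.$$

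Put $h(x)=\alpha^\top\Theta x$, $s=t/\epsilon$ and $z_i=\zeta_i/\epsilon^{n+1-i}$. Then $z_i'=z_{i+1}$ and $z_n'=\omega$. Let $r=n-\nu-1\ge1$, and define $y=z_{r+2}-V$. Its derivatives are $z_{r+3},\dots,z_n=q$.

**Forced responses.** Let $\tilde z$ be the response of this chain from zero to an input with $|\omega|\le\bar u+2b+2$ on $[0,s_f]$. It is polynomially bounded.

Hermite interpolation of degree $2n-1$ returns it to zero in a further time $a_2\ge1$, using an input of size $O(\|\tilde z(s_f)\|/a_2)$. Choose $a_2$ so that this is at most $c_0$, and keep $\tilde z=0$ afterward. Let $B_1\ge1$ bound $\|\tilde z\|$ and $\|\tilde z'\|$ for all such extended responses.

Replace each condition of the schedule by copies at polynomially many instants $\tau$ in its interval. Space them so that $\ell$ changes by at most $\gamma/8$ between any point of the interval and the nearest instant.

**A reference trajectory.** Fix a rational piecewise polynomial $C^n$ function $\chi:\mathbb R_+\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set

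$$z_r^*(s)=V\chi(s/a_1)\big(\tfrac12(s+a_0)^2-a_1^2\big).$$

Obtain the later coordinates of $z^*$ by differentiation, and the earlier ones from $z_i^*(s)=-\int_s^\infty z_{i+1}^*$. Let $x_0$ correspond to $z^*(0)$, and require $a_1\ge a_0+s_f+a_2$.

On $[0,a_1]$, the reference has zero input and $y=0$. Thus every trajectory considered there has the form $z=z^*+\tilde z$, with $y=\tilde z_{r+2}$.

**The polytope.** For each instant $\tau$, define the affine function

$$\Gamma_\tau(z)=z_r+Va_1^2-(a_0+\tau)z_{r+1}+\tfrac V2(a_0+\tau)^2.$$

For $s\le a_1$,

$$\Gamma_\tau=\tfrac V2(s-\tau)^2+\tilde\Gamma_\tau,\qquad
\tilde\Gamma_\tau=\tilde z_r-(a_0+\tau)\tilde z_{r+1}. \tag{13}$$

Let $\mathcal X$ be given by one row for each condition $\ell$ and each of its instants $\tau$, one budget row, and a box:

$$\ell-\mu\Gamma_\tau\le\gamma/2,\qquad
-\beta-\Gamma_{s_f}/a_0\le\gamma/2,\qquad
|z_i|\le R. \tag{14}$$

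Choose $a_0\ge8(1+s_f)B_1/\gamma$ and $\mu=\gamma/\big(8(1+a_0+s_f)B_1\big)$. Since $\tilde z_{r+1}=\int_0^sy$, we obtain

$$|\mu\tilde\Gamma_\tau|\le\frac\gamma8,\qquad
\Big|\frac{\tilde\Gamma_{s_f}(s_f)}{a_0}+\int_0^{s_f}y\,ds\Big|\le\frac\gamma8. \tag{15}$$

**Proof of (a).** We will choose $N\ge8/\gamma$ and $|h|\le\gamma$, so the bound on $\omega$ used above holds. Evaluate each row at its own instant. The quadratic term in (13) vanishes there. By (15), each sampled condition and the budget hold within $3\gamma/4$. The spacing of the instants then gives (a).

**Proof of (b).** Return $\tilde z$ to zero as above, and then follow $z^*$. Let $B_2$ be a polynomial bound on the Lipschitz constants in $s$ of all $\ell$ and of $\tilde\Gamma_{s_f}/a_0$ on $[0,a_1]$. This bound does not depend on $V$ or $a_1$. Choose $V\ge1$ so that

$$B_2|s-\tau|-\tfrac{\mu V}{2}(s-\tau)^2\le\frac{B_2^2}{2\mu V}\le\frac\gamma8.$$

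Since $\mu\le1/a_0$, equations (13) and (15) show that the first two kinds of row in (14) have left-hand side at most $\gamma/4$ on $[0,a_1]$.

For $s\ge a_1$, we have $z=z^*$ and

$$z_r+Va_1^2\ge\tfrac12Va_1^2,\qquad z_{r+j}=O(Va_1^{2-j})\ \ (j\ge1),\qquad \omega=O(Va_1^{-\nu}).$$

Hence $\Gamma_\tau\ge Va_1^2/4$ for large $a_1$, while $y$ and its derivatives are $O(V)$. A sufficiently large polynomial $a_1$ makes the same left-hand sides negative and gives $|\omega|\le c_0$.

Take $R$ to exceed $\|z\|$ by at least one on all these trajectories. This proves (b). The reference ends at the origin, so $g>0$ for every schedule.

**Proof of (c) and the remaining parameters.** Let $\Theta_n$ be the last row of $\Theta$, and put $L=4b\|\Theta_n\|_1/\epsilon$. Since $q=\Theta_nx/\epsilon$, every function $F(q)$ in (c) belongs to $\mathcal F(L,0)$.

For $x,\hat x\in\mathcal X$,

$$\|x-\hat x\|=O\big(\epsilon|q(x)-q(\hat x)|+\epsilon^2R\big).$$

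So the left-hand side of (7) is at most $O(|q(x)-q(\hat x)|)+O(\epsilon R)+l\epsilon s_f$. Also, $h=O(\epsilon R)$ on $\{Gx\le g+1\}$. A sufficiently small inverse-polynomial $\epsilon\le1/s_f$ gives (7) and $|h|\le\gamma$.

Finally, write (14) in the variable $x$. Since $n$ is fixed, its coefficients are polynomially bounded. Choose $N$ larger than $8/\gamma$, $L$, $\|G\|$ and the radius of $\mathcal X$. ∎
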